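\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Fix}{\mathtt{Fix}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\done}{\hfill$\blacksquare$}

\title{Solving Satisfiability of Invariant Polynomial Formulas by a Degree Principle for Every Permutation Group}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Let $G$ be any group of permutations of $n$ real variables, and call a polynomial formula $G$-invariant if each of its polynomials is. We prove that a satisfiable $G$-invariant formula of degree at most $d$, where $d\ge2$, has a solution fixed by the stabilizer of a $d$-coloring of the variables. This extends Timofte's degree principle from the symmetric group to all permutation groups. It gives an algorithm that decides such a formula with $s$ polynomials in time $(sd)^{O(w)}$ times a polynomial in the input size. Here $w$ is the number of algebraically independent invariants of degree $O(d\log^6 n)$. Conversely, if $G$ has $w$ independent invariants of degree at most $d$, then every formula of degree $e$ in $w$ variables reduces to a $G$-invariant formula of degree at most $2de$, in expected time polynomial in its size and in $n^{de}$. So, up to a polylogarithmic factor in the degree, independent invariants play the role of variables in both directions. Unless $\mathrm{P}=\mathrm{NP}$, that factor cannot be replaced by a function of $d$ alone. The bound in terms of $w$ relies on the classification of finite simple groups.
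\end{abstract}

\section{Introduction}

Many solvers for non-linear real arithmetic combine cylindrical algebraic decomposition \cite{collins} with conflict-driven search, following Jovanovi\'c and de Moura \cite{nlsat}. Li and Xia \cite{lixia} reduced the cost of explaining a conflict with their sample-cell projection. The best known worst-case bounds for $s$ polynomials of degree $d$ in $n$ variables have the form $(sd)^{O(n)}$ \cite{renegar,bpr}. Most of the benchmarks in \cite{lixia} have large groups of symmetries: a dihedral group, the symmetric group $S_n$, or $S_n$ acting on pairs of variables. That paper ends by proposing to exploit symmetry. This raises a general question. Given a group of symmetries, how much easier does satisfiability become?

For $S_n$ the answer is the degree principle of Timofte \cite{timofte}, refined by Riener \cite{riener}. A nonempty set defined by symmetric polynomials of degree $d\ge2$ contains a point with at most $d$ distinct coordinates. G\"orlach, Riener and Wei\ss er \cite{grw} treated $S_m$ permuting the rows of an $m\times k$ array, where $d^k$ distinct rows suffice to test non-negativity. Acevedo and Velasco \cite{av} and Friedl, Riener and Sanyal \cite{frs} obtained versions for reflection groups. Riener and Safey El Din \cite{rs} allowed a family of $n$ constraints permuted by $S_n$. See \cite{rv} for a survey. These results use a description of the generating invariants, which is not available for a general group. To our knowledge, neither a degree principle nor a criterion for symmetry to help was known for arbitrary permutation groups.

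In this paper we give both. Let $G\le S_n$ and $d\ge2$, and consider formulas whose polynomials are $G$-invariant of degree at most $d$. Let $\rho_G(d)$ be the largest number of algebraically independent invariants of degree at most $d$.
\begin{enumerate}
\item A satisfiable formula has a solution fixed by the stabilizer of some $d$-coloring of the variables (Theorem \ref{th:principle}).
\item Put $w=\rho_G(D)$ for a suitable $D=O(d\log^6n)$. There are at most $d^w$ such colorings up to symmetry, and each leaves at most $w$ variables (Theorem \ref{th:count}). Hence $w$ replaces $n$ in the bound $(sd)^{O(n)}$ (Theorem \ref{th:alg}).
\item Every formula of degree $e$ in $\rho_G(d)$ variables can be written as an equisatisfiable invariant formula of degree at most $2de$, in expected time polynomial in its size and in $n^{de}$ (Theorem \ref{th:converse}).
\end{enumerate}
For polylogarithmic degrees this gives a dichotomy for every class of permutation groups, under a circuit lower bound hypothesis for 3-SAT (Corollary \ref{cor:dich}). The algorithm also extends to formulas whose polynomials are permuted by $G$. In that case the bound refers to the action of $G$ on variables and polynomials together (Corollary \ref{cor:perm}).

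The second item is the main difficulty. It does not follow from rewriting the formula in terms of invariants, because one must still decide which values the invariants take. Indeed, there are groups with a bounded number of invariants in each degree whose invariant quartic equations are NP-hard to solve (Proposition \ref{pr:np}).

Several ideas are borrowed. Optimizing a symmetric function of degree $d+1$ comes from \cite{grw,rs}, and homotopies that respect a group were used by Verschelde and Cools \cite{vc}. Breaking a group by coloring its blocks is standard in the study of distinguishing numbers, see \cite{dhm}. The quantity $\rho_G$ appears in orbit recovery \cite{bandeira}, and Lemke Oliver \cite[Theorem 4.3]{lo} built $n$ independent invariants of a transitive group from sets whose stabilizers intersect trivially. We need to compare $\rho_G$ with colorings also when their stabilizers are large. For this we use theorems of Mar\'oti \cite{maroti} and Babai \cite{babai}, which depend on the classification of finite simple groups. Items 1 and 3 do not depend on it.

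Section \ref{sec:not} fixes notation. Section \ref{sec:principle} proves the degree principle, and Section \ref{sec:count} counts the colorings and the variables they leave. Section \ref{sec:alg} contains the algorithm and its converse. Examples follow in Section \ref{sec:ex} and conclusions in Section \ref{sec:con}.

\section{Notation}\label{sec:not}

Write $[n]=\{1,\ldots,n\}$ and assume $n\ge2$. Logarithms are to base $2$. A group $G\le S_n$ acts on $\R^n$ and $\C^n$ by $(gx)_{gi}=x_i$. In algorithms it is given by generators. For $H\le G$, let $\Fix(H)$ be the subspace of vectors fixed by $H$. Its dimension is the number of orbits of $H$ on $[n]$. The stabilizer of an object $y$ is $G_y$.

A {\em formula} $\phi$ is a Boolean combination of constraints $f\triangleright0$, where $f\in\Z[x_1,\ldots,x_n]$ and $\triangleright\in\{\ge,>,=\}$. Its {\em degree} is the largest total degree of its polynomials. Its size $|\phi|$ is its length when polynomials are written as lists of monomials, with coefficients in binary and exponents in unary. The formula is {\em $G$-invariant} if $f(gx)=f(x)$ for each of its polynomials $f$ and each $g\in G$.

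A {\em $d$-coloring} is a vector $c\in[d]^n$. We use three quantities:
\begin{align*}
N_G(d)&=\text{the number of orbits of $G$ on $[d]^n$},\\
r_G(d)&=\max\{\dim\Fix(G_c)\mid c\in[d]^n\},\\
\rho_G(d)&=\text{the transcendence degree of the invariants of degree at most $d$}.
\end{align*}
By the Jacobian criterion, $\rho_G(d)$ is the largest rank, at a point of $\R^n$, of the gradients of the invariants of degree at most $d$.

Suppose $G_c$ has $r$ orbits. For each union of these orbits, overlay $c$ with the indicator function of the union. This gives $2^r$ pairwise inequivalent colorings with $2d$ colors. Hence
\begin{equation}\label{eq:rN}
r_G(d)\le\log N_G(2d).
\end{equation}

\section{The Degree Principle}\label{sec:principle}

Let $p(X)=(X-1)(X-2)\cdots(X-d)$. A polynomial map $h:\C^n\to\C^n$ is {\em equivariant} if $h(gx)=gh(x)$ for all $g\in G$. The gradient of an invariant is equivariant, since permutation matrices are orthogonal.

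\begin{lemma}\label{lm:hom}
Let $h$ be equivariant, with components of degree less than $d$. Every solution of
\[p(x_i)+h_i(x)=0\qquad(i=1,\ldots,n)\]
is fixed by $G_c$ for some $c\in[d]^n$.
\end{lemma}
\begin{proof}
Let $Y\subset\C\times\C^n$ be defined by the $n$ equations $p(x_i)+t\,h_i(x)=0$. They rewrite $x_i^d$ in terms of lower total degree in $x$. So the coordinate ring of $Y$ is spanned over $\C[t]$ by the monomials with all exponents less than $d$, and the projection of $Y$ to the $t$-line is finite. Every irreducible component of $Y$ has dimension at least $1$. It is therefore a curve that projects onto the $t$-line.

Given a solution $x$, take a component $Y_0$ through $(1,x)$. It contains a point $(0,c)$, and $c\in[d]^n$ because $p(c_i)=0$ for all $i$. At this point the Jacobian matrix with respect to $x$ is diagonal, with nonzero entries $p'(c_i)$. Near $(0,c)$, the set $Y$ is thus the graph of a single holomorphic function $\xi(t)$. For $g\in G_c$, the graph of $g\xi(t)$ also lies in $Y$ and passes through $(0,c)$, so $g\xi=\xi$. Hence infinitely many points of the irreducible curve $Y_0$ satisfy the linear equations $gx=x$ for $g\in G_c$. Then all its points do.\done
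\end{proof}

\begin{theorem}\label{th:principle}
Let $G\le S_n$, $d\ge2$ and $a\in\R^n$. Let $V$ be the set of real points at which every invariant of degree at most $d$ takes the same value as at $a$. Then the connected component of $V$ containing $a$ meets $\Fix(G_c)$ for some $c\in[d]^n$.

In particular, every satisfiable $G$-invariant formula of degree at most $d$ has a solution in one of the subspaces $\Fix(G_c)$.
\end{theorem}
\begin{proof}
Let $f_1,\ldots,f_m$ be a basis of the real invariants of degree at most $d$, and put $\Phi=\sum_j(f_j-f_j(a))^2$. Its zero set is $V$, which is compact because $\sum_ix_i^2$ is invariant. Since $V$ has finitely many components, the component $V_0$ of $a$ has a compact neighborhood $Z$ with $Z\cap V=V_0$.

Choose $P$ with $P'=p$, and put $\Theta(x)=\sum_iP(x_i)$. For each positive integer $\nu$, let $x^\nu$ minimize $\Theta+\nu\Phi$ on $Z$. Comparison with $a$ gives $\nu\Phi(x^\nu)\le\Theta(a)-\min_Z\Theta$. So a subsequence converges to some $b\in V_0$, and its terms eventually lie in the interior of $Z$. There the gradient vanishes:
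\[p(x^\nu_i)+\sum_j\lambda_j\frac{\partial f_j}{\partial x_i}(x^\nu)=0,\qquad\text{where }\lambda_j=2\nu\,(f_j(x^\nu)-f_j(a)).\]
Regard the $\lambda_j$ as constants and apply Lemma \ref{lm:hom} to the gradient of $\sum_j\lambda_jf_j$. It shows that $x^\nu$ lies in the closed set $\bigcup_c\Fix(G_c)$. Hence so does $b$. Finally, a $G$-invariant formula of degree at most $d$ has constant truth value on $V$.\done
\end{proof}

\begin{corollary}\label{cor:rhor}
For $d\ge2$ we have $\rho_G(d)\le r_G(d)$.
\end{corollary}
\begin{proof}
Let $\rho=\rho_G(d)$. Any $\rho$ independent invariants of degree at most $d$ map $\R^n$ onto a set with nonempty interior in $\R^\rho$. By Theorem \ref{th:principle}, this set is the image of finitely many subspaces of dimension at most $r_G(d)$.\done
\end{proof}

\begin{remark}
For $G=S_n$, a point of $\Fix(G_c)$ has at most $d$ distinct coordinates, which is Timofte's principle. Since $\rho_{S_n}(d)=d$ for $d\le n$, fewer colors would not do. For $S_m$ permuting rows of length $k$, a point of $\Fix(G_c)$ has at most $d^k$ distinct rows, as in \cite{grw}. The subspaces do not depend on the formula, so the principle also applies in the presence of parameters fixed by $G$.
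\end{remark}

\section{Counting Variables by Invariants}\label{sec:count}

Corollary \ref{cor:rhor} can be reversed after a small increase of the degree. Put $L=\max\{5,\lceil\log n\rceil\}$.

\begin{theorem}\label{th:count}
There is an absolute constant $C$ such that, for all $G\le S_n$ and $d\ge2$, the degree $D=CdL^6$ satisfies
\[r_G(d)\le\rho_G(D)\qquad\text{and}\qquad N_G(d)\le d^{\,\rho_G(D)}.\]
\end{theorem}

We will define an integer $W$ from the structure of $G$. One explicit coloring will produce $W$ independent invariants. One explicit subgroup will show that $r_G(d)\le W$ and $N_G(d)\le d^W$. We need the following known results.

\begin{theorem}[\cite{maroti}, Theorem 1.1]\label{th:maroti}
Let $P$ be a primitive group on $m$ points. Then $|P|\le m^{1+\log m}$, or $P$ is one of four Mathieu groups, or $(A_a)^b\le P\le S_a\wr S_b$ in the product action on $b$-tuples of $j$-subsets of $[a]$. In the last case $1\le j\le a/2$ and $m=\binom aj^b$.
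\end{theorem}

\begin{theorem}[\cite{babai}, Theorem 1.3.1(a)]\label{th:babai}
Let $H$ be a permutation group on a finite set $Y$, with orbits of length at most $n$. Let $\psi:H\to S_m$ be a homomorphism whose image contains $A_m$, where $m>\max\{8,2+\log n\}$. Then $\psi(H_y)$ does not contain $A_m$ for some $y\in Y$.
\end{theorem}

\begin{theorem}[\cite{dm}, special case of Theorem 5.2B]\label{th:dm}
Let $m\ge50$ and $1\le u\le m/4$. If $H\le S_m$ has index less than $\binom mu$, then $H$ stabilizes a set $T$ with $|T|<u$ and contains $\Alt([m]\setminus T)$.
\end{theorem}

We also use Scott's lemma \cite{scott}. Suppose a subgroup of a finite direct product of non-abelian simple groups projects onto every factor. Then the factors can be partitioned so that the subgroup is the direct product of full diagonal subgroups, one for each part.

\subsection{From a Coloring to Independent Invariants}

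\begin{definition}
Fix a coloring $c$ of $[n]$. An element $g\in G$ {\em respects} a set $S\subset[n]$ if $c_{gu}=c_u$ for all $u\in S$. The set $S$ {\em pins} an object $y$ on which $G$ acts if every $g$ respecting $S$ fixes $y$. It {\em confines} a point $i$ to a set $X\subset[n]$ if every $g$ respecting $S$ maps $i$ into $X$.
\end{definition}

\begin{lemma}\label{lm:jac}
Let $c\in[Q]^n$, and let $X_1,\ldots,X_W$ be disjoint subsets of $[n]$. Suppose that for each $\nu$ some point $i_\nu$ is confined to $X_\nu$ by a set $S_\nu$ of at most $t$ points. Then $\rho_G((t+1)Q)\ge W$.
\end{lemma}
\begin{proof}
Let $\pi(X)=(X-1)\cdots(X-Q)$. Let $\lambda_1,\ldots,\lambda_Q$ be the Lagrange polynomials for these nodes, so that $\lambda_e(e')$ is $1$ for $e'=e$ and $0$ for other $e'\in[Q]$. The polynomial
\[f_\nu=\sum_{g\in G}\pi(x_{gi_\nu})\prod_{u\in S_\nu}\lambda_{c_u}(x_{gu})\]
is invariant and has degree at most $(t+1)Q$. Since $\pi$ vanishes at every coordinate of $c$,
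\[\frac{\partial f_\nu}{\partial x_j}(c)=\pi'(c_j)\cdot\#\{g\in G\mid gi_\nu=j\text{ and $g$ respects }S_\nu\}.\]
This is nonzero for $j=i_\nu$, as the identity shows, and zero for $j\notin X_\nu$. So the gradients at $c$ are linearly independent.\done
\end{proof}

\subsection{Bags and Grains}

Consider an orbit of $G$ with at least $L$ points. Choose a maximal chain of $G$-invariant partitions of it, from the singletons to the whole orbit. The parts of the first partition whose parts have at least $L$ points are called {\em bags}. The parts of the preceding partition are called {\em grains}. An orbit with fewer than $L$ points is declared to be one bag consisting of one grain.

Every grain has fewer than $L$ points. Let $\Gamma_B$ be the set of grains in a bag $B$. The group $P_B$ induced by $G_B$ on $\Gamma_B$ is primitive, by maximality of the chain, unless $|\Gamma_B|=1$. Call $B$ a {\em giant} if $|\Gamma_B|\ge10L$ and $P_B\ge\Alt(\Gamma_B)$.

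We build a coloring with three layers. The color of a point is the triple of its colors in the layers, and unspecified colors are blank.

{\em First layer.} Give the bags distinct labels of $L$ bits. In each bag with at least $L$ points, choose $L$ points. Color the $e$th of them with the pair consisting of $e$ and the $e$th bit of the label. If $g$ respects these points of $B$, then $gB$ has the same label as $B$. The other bags are fixed by $G$. So every bag is pinned by at most $L$ points.

{\em Second layer.} Number the points of each grain $1,2,\ldots$. If $S$ pins a grain containing $i$, then $S\cup\{i\}$ pins $i$.

The third layer is defined separately for each kind of bag.

\begin{lemma}\label{lm:nongiant}
On the bags that are not giants, the third layer can be chosen with $O(L^2)$ colors so that each of their points is pinned by $O(L^2)$ points.
\end{lemma}
\begin{proof}
Let $B$ be such a bag. All points of a grain will get the same color in this layer. We always include the points that pin $B$, so only elements of $G_B$ matter. It suffices to pin each grain. If a grain has a color used by no other grain of $B$, then one of its points pins it.

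Suppose first that $\log|P_B|=O(L^2)$. There are at most $\log|P_B|$ grains whose common stabilizer in $P_B$ is trivial, since each new grain can be chosen to at least halve the stabilizer. Give them distinct colors. One point from each of them pins all grains of $B$.

By Theorem \ref{th:maroti}, only the product actions remain. From $\binom aj^b\le n$ we get $b\log a\le L$ and $jb\le L$. If $a<10L$, then $\log|P_B|\le ab\log a+b\log b\le11L^2$, which was treated above. So let $a\ge10L$. As $B$ is not a giant, $jb\ge2$. The group $P_B$ acts on $\Lambda=[b]\times[a]$ and permutes the {\em lines} $\{e\}\times[a]$. We identify the grains with the subsets of $\Lambda$ that have $j$ elements in each line.

Let $U=[b]\times[2L]$. Since $j\le L$, each singleton in $U$ is the intersection of two grains contained in $U$. Choose such a pair for each element of $U$, and give these at most $4L^2$ grains distinct colors. An element of $G_B$ that fixes them fixes $U$ pointwise, and hence preserves each line.

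For each line choose distinct sets $V_1,\ldots,V_L\subset U$ with $j-1$ elements in that line and $j$ elements in every other line. There are $\binom{2L}{j-1}\binom{2L}{j}^{b-1}\ge2L$ candidates. Give the elements of the line distinct labels of $L$ bits. For $\lambda\notin U$ in the line, color the grain $V_e\cup\{\lambda\}$ with the $e$th bit of the label of $\lambda$, using two new colors. No grain is colored twice.

An element $g\in G_B$ that fixes $U$ pointwise maps $V_e\cup\{\lambda\}$ to $V_e\cup\{g\lambda\}$. If it respects one point from each of these $L$ grains, then $g\lambda=\lambda$. A grain consists of at most $L$ elements of $\Lambda$, so it is pinned by at most $L+4L^2+L^2$ points.\done
\end{proof}

Let $Y$ be the disjoint union of the set of all bags and the set of all points in bags that are not giants. Every element of $Y$ is now pinned by $O(L^2)$ points. Let $K$ be the kernel of the action of $G$ on $Y$. It is normal in $G$ and fixes every bag. For a giant $B$, the image of $K$ in $P_B$ is a normal subgroup, so it is trivial or contains $\Alt(\Gamma_B)$. Call $B$ {\em bound} in the first case and {\em free} in the second. The third layer is left blank on bound bags.

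\begin{lemma}\label{lm:bound}
Every point of a bound bag is pinned by $O(L^2)$ points.
\end{lemma}
\begin{proof}
Let $B$ be bound, and put $m=|\Gamma_B|\ge10L$. The homomorphism $G_B\to P_B$ factors through $G_B/K$, which is a permutation group on $Y$ with orbits of length at most $n$. By Theorem \ref{th:babai}, there is $y\in Y$ such that the image $H$ of $G_B\cap G_y$ does not contain $\Alt(\Gamma_B)$. The index of $H$ in $\Sym(\Gamma_B)$ is at most $2n$, and
\[2n<8^{L+1}\le\Bigl(\frac{m}{L+1}\Bigr)^{L+1}\le\binom m{L+1}.\]
By Theorem \ref{th:dm}, $H$ stabilizes a set $T\subset\Gamma_B$ with $1\le|T|\le L$.

Let $\gamma$ be a grain of $B$. Since $P_B$ is $(m-2)$-transitive, there are $g_1,g_2\in G_B$ with $g_1T\cap g_2T=\{\gamma\}$. An element that fixes $B$, $g_1y$ and $g_2y$ stabilizes $g_1T$ and $g_2T$, and so fixes $\gamma$. Each of these three objects is pinned by $O(L^2)$ points. The second layer then pins the points of $\gamma$.\done
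\end{proof}

\subsection{Tables and Rows}

The commutator subgroup $K'$ of $K$ is normal in $G$. It induces exactly $\Alt(\Gamma_B)$ on each free bag. Apply Scott's lemma to its action on all these sets $\Gamma_B$, and recall that an isomorphism between alternating groups on at least $7$ points comes from a bijection of the points. We obtain the following structure.

The free bags are grouped into {\em tables}. A table $\tau$, viewed as a set of points, is divided into $m_\tau\ge10L$ {\em rows} of equal size $k_\tau$. Each row consists of one grain from each bag of $\tau$. On the set of all rows, $K'$ induces the full direct product $\prod_\tau A_{m_\tau}$. Two grains of free bags lie in the same row exactly when they have the same stabilizer in $K'$. Therefore $G$ permutes the rows.

Put $z=4Ld$, and call $\tau$ {\em long} if $m_\tau>z^{k_\tau}$. Let $n_0$ be the number of points outside the long tables, and define
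\[W=n_0+\sum_{\tau\text{ long}}k_\tau z^{k_\tau}.\]

\begin{lemma}\label{lm:lower}
For some absolute constant $C$ we have $\rho_G(CdL^6)\ge W$.
\end{lemma}
\begin{proof}
We complete the third layer on each table $\tau$. Let $\kappa=\min\{k_\tau,L\}$. Assign to each row a word in $[z]^\kappa$, using as many different words as possible within $\tau$. Since $z^L\ge n$, the number of words used is $\min\{m_\tau,z^{k_\tau}\}$. In each row choose $\kappa$ points, and color the $e$th of them with the pair consisting of $e$ and the $e$th letter of the word.

Group the points of $\tau$ into classes according to their bag, their color in the second layer, and the word of their row. There are $k_\tau\min\{m_\tau,z^{k_\tau}\}$ classes. Let $i$ lie in bag $B$ and row $R$. Suppose $g$ respects $i$, the points that pin $B$, and the $\kappa$ chosen points of $R$. Then $gR$ is a row meeting $B$, hence a row of $\tau$, and it carries the same word as $R$. So $gi$ is in the class of $i$.

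Make each point outside the tables a class of its own. There are $W$ classes in all. By the preceding paragraph and Lemmas \ref{lm:nongiant} and \ref{lm:bound}, every point is confined to its class by $O(L^2)$ points. The three layers use $O(L)$, $O(L)$ and $O(dL^2)$ colors. Lemma \ref{lm:jac} now applies with $Q=O(dL^4)$ and $t=O(L^2)$.\done
\end{proof}

\begin{lemma}\label{lm:upper}
We have $r_G(d)\le W$ and $N_G(d)\le d^W$.
\end{lemma}
\begin{proof}
Let $\tau$ be a long table, with rows $R_1,\ldots,R_m$ of size $k$. For a set $I$ of at least $L$ of these rows, let $K_I$ be the subgroup of $K'$ that fixes every point outside the rows in $I$. We claim that $K_I$ induces $\Alt(I)$ on $I$.

Let $H$ be the subgroup of $K'$ that fixes, as a set, every row of every table except the rows in $I$. It induces $\Alt(I)$, and it fixes as a set every grain outside these rows. So $K_I$ is normal in $H$, and $H/K_I$ embeds in a direct product of symmetric groups on fewer than $L$ points. Each composition factor of $H/K_I$ thus has order at most $(L-1)!$, which is less than $|\Alt(I)|$. Hence the simple group $\Alt(I)$ is not a quotient of $H/K_I$, and the claim follows.

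Let $K_\tau$ be the group $K_I$ for the set $I$ of all rows of $\tau$, viewed as a permutation group on $\tau$. For $1\le i\le m-L$, the claim gives $g_i\in K_\tau$ that fixes $R_1,\ldots,R_{i-1}$ pointwise and maps $R_{i+1}$ to $R_i$. Order the points of $R_1$ arbitrarily, and successively order $R_{i+1}$ so that $g_i$ preserves the order. Order the remaining rows arbitrarily.

A $q$-coloring of $\tau$ is now a sequence of words $\omega_1,\ldots,\omega_m\in[q]^k$. In each orbit of $K_\tau$ take the lexicographically least sequence. Applying $g_i$ keeps $\omega_1,\ldots,\omega_{i-1}$ and puts $\omega_{i+1}$ in place $i$. Hence $\omega_i\le\omega_{i+1}$ for $i\le m-L$. The first $m-L$ words are therefore determined by their $q^k$ multiplicities, each of which is less than $2^L$. So
\[\log N_{K_\tau}(q)\le Lq^k+Lk\log q\le2Lq^k.\]
Together with (\ref{eq:rN}), this gives
\[N_{K_\tau}(d)\le2^{z^k}\qquad\text{and}\qquad r_{K_\tau}(d)\le2L(2d)^k\le z^k.\]
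The groups $K_\tau$ have disjoint supports, so their direct product is a subgroup of $G$. Passing to a subgroup cannot decrease $r$ or $N$. Therefore
\[r_G(d)\le n_0+\sum_{\tau\text{ long}}z^{k_\tau}\le W,\qquad N_G(d)\le d^{n_0}\prod_{\tau\text{ long}}2^{z^{k_\tau}}\le d^W.\]
\done
\end{proof}

Lemmas \ref{lm:lower} and \ref{lm:upper} prove Theorem \ref{th:count}.

\begin{remark}
A factor of order $\log n$ is necessary in Theorem \ref{th:count}. Let $S_m$ permute $m=2^k$ rows of length $k$, so that $n=k2^k$. The $2$-coloring in which all rows differ gives $r_G(2)=n$. The invariants of degree at most $D$ are polynomials in the power sums of degree at most $D$ \cite[Theorem 6]{grw}. Hence $\rho_G(D)\le\binom{k+D}{D}$, which is less than $n$ for $D\le k/10$.
\end{remark}

\section{The Algorithm and Its Converse}\label{sec:alg}

The algorithm does not use the structure found in Section \ref{sec:count}. It only lists colorings up to symmetry. The following lemma is the ladder method of Schmalz \cite{schmalz}. We include a proof for the sake of the time bound.

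\begin{lemma}\label{lm:list}
One coloring from each orbit of $G$ on $[d]^n$, with generators of its stabilizer, can be computed in time polynomial in the input size, $n$, $d$ and $N_G(d)$.
\end{lemma}
\begin{proof}
The {\em weight} of $c$ is the number of $i$ with $c_i\ne1$. For such an $i$, let $c-i$ be the coloring obtained by resetting $c_i$ to $1$, and call $c$ an {\em extension} of $c-i$.

Suppose we know representatives and their stabilizers for all weights up to $k$. Suppose also that, for every extension of a representative of weight less than $k$, we have stored an element of $G$ taking it to its own representative. Then any $c$ of positive weight at most $k$ can be taken to its representative in polynomial time. Recursively find $g$ taking $c-i$ to its representative, and then look up the extension $gc$.

Now let $c,c'$ have weight $k+1$, and fix $i'$ with $c'_{i'}\ne1$. For each $i$ with $c_i=c'_{i'}$, find $g$ and $g'$ taking $c-i$ and $c'-i'$ to their representatives. If these differ, no $h\in G$ satisfies $hc=c'$ and $hi=i'$. If both equal $c''$, such $h$ are exactly the elements $g'^{-1}ug$ with $u\in G_{c''}$ and $u(gi)=g'i'$. This set is empty or a coset, and the Schreier--Sims algorithm finds it in polynomial time \cite{seress}.

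Running through all $i$, we decide whether $c$ and $c'$ are equivalent and find an element taking one to the other. For $c=c'$ we obtain generators of $G_c$, which we reduce to $O(n^2)$ in number. Apply this to all pairs of extensions of representatives of weight $k$. There are at most $ndN_G(d)$ extensions, and they meet every orbit of weight $k+1$.\done
\end{proof}

Given a $G$-invariant formula $\phi$ of degree at most $d$, proceed as follows.
\begin{description}
\item[List] Compute representatives $c$ of the $d$-colorings and their stabilizers $G_c$.
\item[Merge] For each $c$, obtain $\phi_c$ from $\phi$ by identifying all variables that lie in the same orbit of $G_c$.
\item[Solve] Answer {\tt sat} if some $\phi_c$ is satisfiable, and {\tt unsat} otherwise.
\end{description}

\begin{theorem}\label{th:alg}
Let $G\le S_n$ and $d\ge2$, and let $\phi$ be a $G$-invariant formula with $s$ polynomials of degree at most $d$. The procedure decides whether $\phi$ is satisfiable. Its running time is a polynomial in the input size times
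\[N_G(d)^{O(1)}(sd)^{O(r_G(d))}\le(sd)^{O(w)},\qquad\text{where }w=\rho_G(CdL^6).\]
\end{theorem}
\begin{proof}
A solution of $\phi_c$ gives a solution of $\phi$. Conversely, if $\phi$ is satisfiable, Theorem \ref{th:principle} gives a solution $b\in\Fix(G_{c'})$ for some $c'$. If $c=gc'$ is the listed representative, then $gb$ is a solution in $\Fix(G_c)$, so $\phi_c$ is satisfiable.

Each $\phi_c$ has at most $r=r_G(d)$ variables, at most $s$ polynomials, and size polynomial in $|\phi|$. Its realizable sign conditions can be listed in time $|\phi|^{O(1)}(sd)^{O(r)}$ \cite[Chapter 13]{bpr}, and the Boolean structure is evaluated on each. The bounds follow from Lemma \ref{lm:list} and Theorem \ref{th:count}.\done
\end{proof}

\begin{remark}
The formulas $\phi_c$ have the same Boolean structure as $\phi$. Any complete solver, such as those of \cite{nlsat,lixia}, can be used in the last step. The stated time bound refers to the algorithm of \cite{bpr}.
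\end{remark}

A symmetry of a formula may also permute its polynomials. We can handle this by coloring the polynomials too.

\begin{corollary}\label{cor:perm}
Let $\phi$ have $s$ distinct polynomials of degree at most $d$. Suppose that $G$ permutes them and preserves the solution set of $\phi$. Let $\widehat G\le S_{n+s}$ be the action of $G$ on variables and polynomials. Then satisfiability of $\phi$ can be decided within the time bounds of Theorem \ref{th:alg}, with $G$, $n$ and $d$ replaced by $\widehat G$, $n+s$ and $6d+12$.
\end{corollary}
\begin{proof}
Let $\sigma\in\{-1,0,1\}^s$ be the signs of the polynomials $f_1,\ldots,f_s$ at a solution. Let $H\le\widehat G$ be the stabilizer of $\sigma$. The polynomial
\[\sum_{\sigma_j=0}f_j(x)^2+\sum_{\sigma_j\ne0}\bigl(\sigma_jy_j^2f_j(x)-1\bigr)^2\]
in $n+s$ variables is $H$-invariant, has degree at most $2d+4$, and has a real zero. At each real zero the $f_j$ have signs $\sigma$. By Theorem \ref{th:principle}, some zero is fixed by $H_{c'}$ for a $(2d+4)$-coloring $c'$. But $H_{c'}=\widehat G_c$, where $c$ overlays $c'$ and $\sigma$ and uses at most $6d+12$ colors. Hence $\phi$ has a solution fixed by $\widehat G_c$. Since the solution set is $G$-invariant, one $c$ from each orbit suffices. We finish as in Theorem \ref{th:alg}.\done
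\end{proof}

Next we show that each independent invariant can simulate a variable.

\begin{theorem}\label{th:converse}
Given $G\le S_n$, $d\ge1$ and $1\le w\le\rho_G(d)$, a randomized algorithm transforms any formula $\phi$ of degree at most $e$ in $w$ variables, where $e\ge1$, into an equisatisfiable $G$-invariant formula of degree at most $2de$. The new formula has one more constraint. The output is always correct, and the expected time is polynomial in the input size and in $n^{de}$.
\end{theorem}
\begin{proof}
Compute the orbit sums of the monomials of degree at most $d$. There are at most $(n+1)^d$ of them, and they span the invariants of degree at most $d$. Their Jacobian matrix has a nonzero $w\times w$ minor, of degree at most $wd$. At a random point $a\in[2wd]^n$, the rank is therefore at least $w$ with probability at least $1/2$. Repeat until this happens.

Choose orbit sums $Z=(Z_1,\ldots,Z_w)$ and $w$ coordinates whose Jacobian matrix $J$ at $a$ is invertible. For $y$ supported on these coordinates, write
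\[Z(a+y)-Z(a)=Jy+E(y),\]
where $E$ has no terms of degree less than $2$. From the coefficients, compute an integer $A\ge1$ such that $\|J^{-1}\|\le A$ and $\|E'(y)\|\le A\|y\|$ for $\|y\|\le1$. It has polynomially many bits in $n$ and $d$.

Let $\delta=1/(2A^2)$ and $\|v\|\le1/(4A^3)$. The map $y\mapsto J^{-1}(v-E(y))$ sends the ball $\|y\|\le\delta$ into itself, with Lipschitz constant at most $1/2$. Its fixed point satisfies $Z(a+y)-Z(a)=v$. Hence the image of the invariant map
\[U(x)=4A^3\,(Z(x)-Z(a))\]
contains the unit ball of $\R^w$.

The map $u\mapsto u/(1-\|u\|^2)$ sends the open unit ball onto $\R^w$. For each polynomial $f$ of $\phi$, put
\[f^*(u)=(1-\|u\|^2)^e\,f\bigl(u/(1-\|u\|^2)\bigr).\]
This is a polynomial of degree at most $2e$, and the first factor is positive on the open ball. Replace each $f$ in $\phi$ by $f^*(U(x))$, and add the conjunct $1-\|U(x)\|^2>0$. The result is $G$-invariant, has degree at most $2de$, and is satisfiable exactly when $\phi$ is. Its polynomials have $n^{O(de)}$ terms, which gives the time bound.\done
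\end{proof}

In particular, the exponent $w$ in Theorem \ref{th:alg} is a number of variables that $G$-invariant formulas can really express. Those of degree $4CdL^6$ encode all quadratic formulas in $w$ variables.

\begin{corollary}\label{cor:dich}
Let $\mathcal G$ be any class of permutation groups, and let $n$ denote the number of points of a member $G$.
\begin{enumerate}
\item Suppose that, for every fixed $k$, $\rho_G(\lceil\log^kn\rceil)$ is polylogarithmic in $n$ on $\mathcal G$. Then, for every fixed $k$, satisfiability of $G$-invariant formulas of degree at most $\log^kn$, with $G\in\mathcal G$, can be decided in quasi-polynomial time.
\item Otherwise there is a $k$ with the following property. A quasi-polynomial algorithm for that problem would give circuits of size $2^{m^\varepsilon}$ for 3-SAT in $m$ variables, for every $\varepsilon>0$ and infinitely many $m$.
\end{enumerate}
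\end{corollary}
\begin{proof}
The first part follows from Theorem \ref{th:alg}. In the second case there are $k_0$ and a sequence of groups in $\mathcal G$ such that, with $d=\lceil\log^{k_0}n\rceil$ and $m=\rho_G(d)$, the ratio $\log m/\log\log n$ tends to infinity. An instance of 3-SAT in $m$ variables is a formula with constraints $u_i>0$. Theorem \ref{th:converse} turns it into a $G$-invariant formula of degree at most $2d$ and size $n^{O(d)}$. The map $U$ depends only on $G$ and $d$, so it can be built into the circuit. Take $k=k_0+1$. A quasi-polynomial algorithm then yields circuits of size $2^{(\log n)^{O(1)}}=2^{m^{o(1)}}$.\done
\end{proof}

Finally, the degree at which invariants are counted in Theorem \ref{th:alg} has to grow with $n$. The proof tests equality of multisets by logarithmic derivatives, a device used in lookup arguments \cite{habock}.

\begin{proposition}\label{pr:np}
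There is a class of permutation groups on which $\rho_G(d)$ is bounded by a function of $d$ alone, and for which deciding whether one $G$-invariant quartic has a real zero is NP-hard. Hence, unless $\mathrm P=\mathrm{NP}$, the degree $CdL^6$ in Theorem \ref{th:alg} cannot be replaced by a function of $d$, for any algorithm.
\end{proposition}
\begin{proof}
We reduce from three-dimensional matching \cite{gj}. Given a set $T\subset[q]^3$ of $m\ge1$ triples, we must select triples so that each element of $[q]$ occurs exactly once in each coordinate.

For each $j\in[m]$ take variables $b_j,y_{j0},\ldots,y_{j3}$ and three groups of $q$ further variables. Let $u_{j1},u_{j2},u_{j3}$ be the sums of these three groups. The group $G=(S_q\times S_q\times S_q)\wr S_m$ permutes the variables within each group and permutes the indices $j$. The number of its orbits on monomials of degree at most $d$ is bounded in terms of $d$ alone. Hence so is $\rho_G(d)$.

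Let $M=(q+1)^3$ and $A=2+mM\cdot M!$. Suppose $\sum_{v=0}^{M-1}\mu_v/(A+v)=0$ with integers $|\mu_v|\le m$. Then all $\mu_v$ vanish. Otherwise the numerator of $\sum_v\mu_v/(X+v)$ would be a nonzero integer polynomial with coefficients of absolute value at most $A-2$, and $A$ could not be a root of it.

Put $\kappa(u)=u_1+(q+1)u_2+(q+1)^2u_3$. Impose $x^2=x$ on each $b_j$ and on each variable in the groups. For $j\in[m]$ and $e\in[3]$, impose also
\begin{align*}
y_{j0}\,(A+\kappa(u_j))&=1,&\sum_jy_{j0}&=\sum_{t\in T}\frac1{A+\kappa(t)},\\
y_{je}\,(A+u_{je})&=b_j,&\sum_jy_{je}&=\sum_{v=1}^q\frac1{A+v}.
\end{align*}
By the choice of $A$, the first line says that $u_1,\ldots,u_m$ list the triples of $T$. The second says that the triples with $b_j=1$ form a matching. So the system is solvable exactly when a matching exists. The sum of the squares of the equations is a $G$-invariant quartic. After clearing denominators it has polynomial size.\done
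\end{proof}

\section{Examples}\label{sec:ex}

\begin{example}
The family C\_$n$\_$r$ of \cite{lixia} has three quadratic constraints in $2n$ variables, invariant under permutations of the pairs $(x_i,y_i)$. Here $N_G(2)=\binom{n+3}3$ and $r_G(2)\le8$. For every $n$, the procedure produces formulas in at most eight variables. On the other hand, the family Hong\_$n$ has degree $n$, and the degree principle gives no reduction for it.
\end{example}

\begin{example}
The family Han\_$n$ of \cite{lixia} is invariant under the dihedral group of the $n$-gon, $n\ge3$. Give two adjacent vertices colors of their own, and all other vertices a third color. These two vertices pin every point, so $\rho_G(9)=n$ by Lemma \ref{lm:jac}. By Theorem \ref{th:converse}, arbitrary quadratic formulas in $n$ variables reduce in expected polynomial time to dihedral-invariant formulas of degree at most $36$ in $n$ variables. At that degree, this symmetry alone gives no worst-case gain beyond a polynomial factor.

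A similar statement holds at degree $O(\log^6n)$, with a quasi-polynomial reduction, for every primitive group that does not contain $A_n$. Such a group has one bag, which is not a giant, so $W=n$.
\end{example}

\begin{example}
Let $G=S_k\wr S_m$ act on $m$ blocks of $k$ variables. Up to permutation, a block has $B=\binom{k+d-1}{d-1}$ colorings. Hence $r_G(d)\le dB$ and $N_G(d)\le(m+1)^B$. For fixed $d$ and $k=\lceil\log m\rceil$, Theorem \ref{th:alg} gives quasi-polynomial time. The bound $d^k$ on the number of distinct rows from \cite{grw} is at least $m$ here, and gives no reduction.
\end{example}

\section{Conclusions}\label{sec:con}

The degree principle holds for every permutation group, with stabilizers of colorings in place of points with few distinct coordinates. For formulas with invariant polynomials, the number of variables that it leaves agrees with the number of independent invariants, up to a polylogarithmic factor in the degree. Those invariants can in turn simulate arbitrary variables.

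We have not implemented the procedure. The right power of $\log n$ in Theorem \ref{th:count} lies between $1$ and $6$. For a fixed degree, it remains open exactly which classes of groups admit polynomial-time algorithms. Proposition \ref{pr:np} shows that counting invariants of bounded degree does not settle that question.

\begin{thebibliography}{99}

\bibitem{av}
Acevedo, J., Velasco, M.: Test sets for nonnegativity of polynomials invariant under a finite reflection group. J. Pure Appl. Algebra \textbf{220} (2016). arXiv:1502.00252

\bibitem{babai}
Babai, L.: Graph isomorphism in quasipolynomial time. arXiv:1512.03547, second version (2016)

\bibitem{bandeira}
Bandeira, A.S., Blum-Smith, B., Kileel, J., Niles-Weed, J., Perry, A., Wein, A.S.: Estimation under group actions: recovering orbits from invariants. Appl. Comput. Harmon. Anal. \textbf{66}, 236--319 (2023)

\bibitem{bpr}
Basu, S., Pollack, R., Roy, M.-F.: Algorithms in Real Algebraic Geometry, 2nd edn. Springer (2006)

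\bibitem{collins}
Collins, G.E.: Quantifier elimination for real closed fields by cylindrical algebraic decomposition. In: Automata Theory and Formal Languages. LNCS, vol.~33, pp. 134--183 (1975)

\bibitem{dm}
Dixon, J.D., Mortimer, B.: Permutation Groups. Springer (1996)

\bibitem{dhm}
Duyan, H., Halasi, Z., Mar\'oti, A.: A proof of Pyber's base size conjecture. Adv. Math. \textbf{331}, 720--747 (2018)

\bibitem{frs}
Friedl, T., Riener, C., Sanyal, R.: Reflection groups, reflection arrangements, and invariant real varieties. Proc. Amer. Math. Soc. \textbf{146} (2018). arXiv:1602.06732

\bibitem{gj}
Garey, M.R., Johnson, D.S.: Computers and Intractability. Freeman (1979)

\bibitem{grw}
G\"orlach, P., Riener, C., Wei\ss er, T.: Deciding positivity of multisymmetric polynomials. J. Symb. Comput. \textbf{74}, 603--616 (2016). arXiv:1409.2707

\bibitem{habock}
Hab\"ock, U.: Multivariate lookups based on logarithmic derivatives. Cryptology ePrint Archive, Paper 2022/1530 (2022)

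\bibitem{nlsat}
Jovanovi\'c, D., de Moura, L.: Solving non-linear arithmetic. In: IJCAR 2012, pp. 339--354 (2012)

\bibitem{lo}
Lemke Oliver, R.J.: Uniform exponent bounds on the number of primitive extensions of number fields. arXiv:2311.06947 (2023)

\bibitem{lixia}
Li, H., Xia, B.: Solving satisfiability of polynomial formulas by sample-cell projection. arXiv preprint (March 2020)

\bibitem{maroti}
Mar\'oti, A.: On the orders of primitive groups. J. Algebra \textbf{258}, 631--640 (2002)

\bibitem{renegar}
Renegar, J.: On the computational complexity and geometry of the first-order theory of the reals, Part I. J. Symb. Comput. \textbf{13}, 255--299 (1992)

\bibitem{riener}
Riener, C.: On the degree and half-degree principle for symmetric polynomials. J. Pure Appl. Algebra \textbf{216}, 850--856 (2012)

\bibitem{rs}
Riener, C., Safey El Din, M.: Real root finding for equivariant semi-algebraic systems. In: ISSAC 2018. arXiv:1806.08121

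\bibitem{rv}
Riener, C., Vu, T.X.: Symbolic computation with symmetric polynomials in real algebraic geometry. arXiv:2507.23728 (2025)

\bibitem{schmalz}
Schmalz, B.: Verwendung von Untergruppenleitern zur Bestimmung von Doppelnebenklassen. Bayreuth. Math. Schr. \textbf{31}, 109--143 (1990)

\bibitem{scott}
Scott, L.L.: Representations in characteristic $p$. In: The Santa Cruz Conference on Finite Groups. Proc. Sympos. Pure Math., vol.~37, pp. 319--331 (1980)

\bibitem{seress}
Seress, \'A.: Permutation Group Algorithms. Cambridge University Press (2003)

\bibitem{timofte}
Timofte, V.: On the positivity of symmetric polynomial functions. Part I: General results. J. Math. Anal. Appl. \textbf{284}, 174--190 (2003)

\bibitem{vc}
Verschelde, J., Cools, R.: Symmetric homotopy construction. J. Comput. Appl. Math. \textbf{50}, 575--592 (1994)

\end{thebibliography}
\end{document}
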